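\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{On the Capacity of the Diamond Half-Duplex Relay Channel with Fixed Scheduling:\\ Exact Results on an Open Set of Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian diamond channel with two non-interfering half-duplex relays, a schedule fixed in advance, and a power constraint in each transmission state. Its capacity has been known when the link capacities of the two hops have equal products, in which case successive relaying is optimal. We determine the capacity on a region with nonempty interior. The region contains every channel for which the product of the first-hop capacities, in nats, lies between the product of the second-hop capacities and the product of the second-hop signal-to-noise ratios. The optimal scheme adds a third phase in which the relays send correlated codewords. Inside the region, the capacity is strictly below the cut-set bound. The same scheme is within $0.33$ bit per complex channel use of the capacity whenever the first-hop product is the larger one. We also show that, for nonzero links, equality of the two products is necessary for successive relaying to be optimal.
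\end{abstract}

\section{Introduction}

A \emph{half-duplex} relay must divide its time between listening and transmitting. With two parallel relays, one can listen while the other transmits, so that the source and the destination are always busy. This is called \emph{successive relaying}. The network with two parallel relays, or \emph{diamond relay channel}, goes back to Schein and Gallager \cite{Schein}. Xue and Sandhu \cite{Xue} found that successive relaying achieves its half-duplex capacity for certain symmetric gains. Bagheri, Motahari and Khandani \cite{BMK08} extended this to all channels with $C_{01}C_{02}=C_{13}C_{23}$, where $C_{0i}$ and $C_{i3}$ are the capacities of the links into and out of relay $i$.

Away from this hypersurface, the results we know are approximate. In \cite{BMK14}, a broadcast or a multiple access phase is added to come within $0.71$ bit of the capacity. Constant gaps for more relays and more antennas are given in \cite{Cardone} and \cite{Mampilly}. Bounds sharper than the cut-set bound are known for full-duplex models in which one hop consists of noiseless bit pipes; see \cite{Gunduz} for recent work on a noiseless second hop. For a noiseless first hop, Traskov and Kramer \cite{Traskov} proposed correlated relay codewords. Kang, Liu and Chong \cite{KLC} and Saeedi Bidokhti and Kramer \cite{SBK} proved them optimal for ranges of the pipe capacities, using a technique of Ozarow \cite{Ozarow}.

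In this paper, we keep the model of \cite{BMK08}, with a fixed schedule, per-state power constraints and nonzero links. Let $s_1,s_2$ be the signal-to-noise ratios (SNRs) of the second hop. Theorem \ref{Th1} gives the exact capacity on an explicit region that contains all channels with
\begin{equation}\label{eq:simple}
C_{13}C_{23}\le C_{01}C_{02}\le s_1s_2\qquad\text{(capacities in nats).}
\end{equation}
The condition of \cite{BMK08} is the lower boundary of this region. For example, take a symmetric channel whose second-hop links are at $10$ dB. The capacity was known for a first hop at exactly $10$ dB, and our full region covers every first hop from $10$ dB to $214$ dB. For all channels with $C_{01}C_{02}\ge C_{13}C_{23}$, the theorem also reduces the gap of \cite{BMK14} to $\log_2(5/4)<0.33$ bit per complex channel use. Theorem \ref{Th2} shows that successive relaying is optimal only under the condition of \cite{BMK08}.

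We take the correlated code and the auxiliary receiver from \cite{Traskov,KLC,SBK,Ozarow}, and the idea of weighting the cuts by dual variables from \cite{BMK14}. The bit-pipe results do not settle the half-duplex problem, because here the converse must cover every schedule, including those in which both relays listen to a noisy broadcast. The new steps are to show that, in our region, one weighted bound is tight against all schedules, that the broadcast state cannot help, and that the region extends from the whole hypersurface of \cite{BMK08} at every SNR.

\subsection{Notations}
Logarithms are natural, and rates are in nats per complex channel use unless bits are named. Vectors are set in boldface, and $x^+=\max\{x,0\}$. The circularly symmetric Gaussian law of variance $\sigma^2$ is $\mathcal{CN}(0,\sigma^2)$.

\section{Transmission Model with Fixed Scheduling}\label{sec:model}

The source S, the relays $Re_1$ and $Re_2$, and the destination D have one antenna each and are numbered $0,1,2,3$. There is no link from S to D, no link between the relays, and no feedback. The gains are constant and known. In each of $T$ slots, the network is in one of the states of Table \ref{tbl:states}. The sequence of states is arbitrary, but it is chosen in advance and does not depend on the message. State $S_k$ occupies a fraction $t_k$ of the slots.

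\begin{table}[h]
\caption{Receive (Rx) and Transmit (Tx) Modes of the Relays.}\label{tbl:states}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
State & $Re_1$ & $Re_2$ & Time\\ \hline
$S_1$ & Rx & Rx & $t_1$\\ \hline
$S_2$ & Tx & Rx & $t_2$\\ \hline
$S_3$ & Rx & Tx & $t_3$\\ \hline
$S_4$ & Tx & Tx & $t_4$\\ \hline
\end{tabular}
\end{table}

After scaling and phase rotation, the received signals are
\[
Y_i=\sqrt{\gamma_i}\,X_0+N_i\quad(i=1,2),\qquad Y_3=X_1+X_2+N_3,
\]
with independent $\mathcal{CN}(0,1)$ noise samples. Relay $i$ observes $Y_i$ only in receive mode, and then $X_i=0$. The source input is a function of a uniform message $W$, and each relay input is an arbitrary function of that relay's past observations. As in \cite{BMK08}, power is not moved between states: averaged over the slots of any one state, the expected powers of $X_0,X_1,X_2$ are at most $1,s_1,s_2$. The capacity $C$ is the supremum, over schedules and codes, of the rates achievable with vanishing error probability.

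We assume $\gamma_1,\gamma_2,s_1,s_2>0$ and abbreviate
\begin{align*}
a&=C_{01}=\ln(1+\gamma_1), & c&=C_{13}=\ln(1+s_1), & \Delta&=ab-cd,\\
b&=C_{02}=\ln(1+\gamma_2), & d&=C_{23}=\ln(1+s_2), & m&=\sqrt{s_1s_2}.
\end{align*}

Successive relaying uses $S_3$ for a fraction $\lambda$ of the time and $S_2$ for the rest, with decoding at both relays. Its rate is \cite{Xue}
\begin{equation}\label{eq:SR}
R_{SR}=\max_{0\le\lambda\le1}R(\lambda),\qquad
R(\lambda)=\min\{\lambda a,(1-\lambda)c\}+\min\{(1-\lambda)b,\lambda d\}.
\end{equation}
The theorem of \cite{BMK08} states that $C=R_{SR}$ if $\Delta=0$.

Section \ref{sec:upper} gives the upper bound, Section \ref{sec:rate} gives the achievable rate, and Section \ref{sec:opt} compares them.

\section{Strengthened Cut-Set Upper Bound}\label{sec:upper}

For a correlation coefficient $r$, put $\Omega(r)=1+s_1+s_2+2mr$ and
\begin{align*}
\phi_1(r)&=\ln(1-r^2), & \phi_2(r)&=\ln\big(1+s_1(1-r^2)\big),\\
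\phi_3(r)&=\ln\big(1+s_2(1-r^2)\big), & \phi_4(r)&=\ln\Omega(r).
\end{align*}
These functions are concave on $[0,1)$. With the four cuts we associate the rates
\begin{align*}
f_1&=t_2b+t_3a+t_4\phi_1(\rho), & f_2&=t_2(b+c)+t_4\phi_2(\rho),\\
f_3&=t_3(a+d)+t_4\phi_3(\rho), & f_4&=t_2c+t_3d+t_4\phi_4(\rho).
\end{align*}
The half-duplex cut-set bound \cite{Khojastepour} is
\begin{equation}\label{eq:cutset}
C_{cut}=\max_{\mathbf t,\;0\le\rho\le1}\min\big\{t_1\ln(1+\gamma_1+\gamma_2)+t_2b+t_3a,\ t_1b+f_2,\ t_1a+f_3,\ f_4\big\}.
\end{equation}
The linear program in \cite{BMK08} relaxes it by choosing $\rho$ separately for each cut. The first cut in (\ref{eq:cutset}) lacks the negative term $t_4\phi_1(\rho)$, which is the cost of correlating the relays. Our aim is to recover this term.

Let $\rho_0\in(0,1)$ be the root of $m(1-\rho_0^2)=\rho_0$, which is the threshold found in \cite{KLC}. For $\nu\ge1$, define
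\[
\psi_\nu(r)=\ln\frac{\big(\nu+s_1(1-r^2)\big)\big(\nu+s_2(1-r^2)\big)}{\nu\,(\Omega(r)+\nu-1)}.
\]
Note that $\psi_1=\phi_2+\phi_3-\phi_4$. Expanding the numerator gives
\begin{equation}\label{eq:square}
\psi_\nu(r)=\ln\left(1-r^2+\frac{\big(\nu r-m(1-r^2)\big)^2}{\nu\,(\Omega(r)+\nu-1)}\right).
\end{equation}
Thus $\psi_\nu$ and $\phi_1$ have the same value and derivative at the point where $\nu r=m(1-r^2)$, and $\psi_\nu>\phi_1$ elsewhere.

Given a probability vector $\mathbf w=(w_1,\dots,w_4)$ of weights for the cuts, set
\begin{gather*}
\alpha=w_1+w_3,\qquad \beta=w_1+w_2,\qquad \delta=w_4-w_1=1-\alpha-\beta,\qquad F=\sum_{j=1}^4w_j\phi_j,\\
E_1=\alpha a+\beta b,\qquad E_2=\beta b+(1-\alpha)c,\qquad E_3=\alpha a+(1-\beta)d.
\end{gather*}
Then
\begin{equation}\label{eq:weighted}
\sum_{j=1}^4w_jf_j=t_2E_2+t_3E_3+t_4F(\rho).
\end{equation}

\begin{lem}\label{lem:upper}
Suppose $\delta\ge0$.
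\begin{enumerate}
\item If $0<\rho\le\rho_0$ and $F'(\rho)=0$, then $C\le\max\{E_1,E_2,E_3,F(\rho)\}$.
\item If $F'(\rho_0)\ge0$, then $C\le\max\{E_1,E_2,E_3,F(\rho_0)+\ln\frac54\}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
In case 2, put $\rho=\rho_0$. In both cases, let $\nu=m(1-\rho^2)/\rho\ge1$.

Fix a schedule and a code. Let $\mathbf Y_i$ be everything received by node $i$. Let $\mathbf U=(\mathbf U_1,\mathbf U_2)$ be the relay inputs in the $n=t_4T$ slots of $S_4$, and let $\mathbf Z$ be the output at D in those slots. We claim that $I(W;\mathbf Y_3)$ is at most each of
\begin{align}
&T\big[(t_1+t_3)a+(t_1+t_2)b\big]-I(\mathbf U_1;\mathbf U_2),\label{eq:c1}\\
&T\big[(t_1+t_2)b+t_2c\big]+I(\mathbf U_1;\mathbf Z|\mathbf U_2),\label{eq:c2}\\
&T\big[(t_1+t_3)a+t_3d\big]+I(\mathbf U_2;\mathbf Z|\mathbf U_1),\label{eq:c3}\\
&T\big[t_2c+t_3d\big]+I(\mathbf U;\mathbf Z).\label{eq:c4}
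\end{align}
The power constraints give $I(W;\mathbf Y_1)\le T(t_1+t_3)a$ and $I(W;\mathbf Y_2)\le T(t_1+t_2)b$. Since $\mathbf Y_1$ and $\mathbf Y_2$ are independent given $W$,
\[
I(W;\mathbf Y_3)\le I(W;\mathbf Y_1,\mathbf Y_2)=I(W;\mathbf Y_1)+I(W;\mathbf Y_2)-I(\mathbf Y_1;\mathbf Y_2).
\]
As $\mathbf U_i$ is a function of $\mathbf Y_i$, this gives (\ref{eq:c1}). Next,
\[
I(W;\mathbf Y_3)\le I(W;\mathbf Y_2)+h(\mathbf Y_3|\mathbf Y_2)-h(\mathbf N_3).
\]
Split the last difference over the states by subadditivity, noting that $\mathbf Y_2$ determines the signal of $Re_2$. States $S_1$ and $S_3$ contribute zero, $S_2$ at most $Tt_2c$, and $S_4$ at most $I(\mathbf U_1;\mathbf Z|\mathbf U_2)$. This gives (\ref{eq:c2}), and (\ref{eq:c3}) is symmetric. Splitting $h(\mathbf Y_3)-h(\mathbf N_3)$ in the same way gives (\ref{eq:c4}).

Averaging the four bounds with weights $\mathbf w$, we get
\begin{equation}\label{eq:avg}
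I(W;\mathbf Y_3)\le T(t_1E_1+t_2E_2+t_3E_3)+J,
\end{equation}
where
\[
J=-w_1I(\mathbf U_1;\mathbf U_2)+w_2I(\mathbf U_1;\mathbf Z|\mathbf U_2)+w_3I(\mathbf U_2;\mathbf Z|\mathbf U_1)+w_4I(\mathbf U;\mathbf Z).
\]
If $n=0$ then $J=0$, so assume $n>0$. Following \cite{Ozarow,KLC,SBK}, let $\mathbf V=\mathbf Z+\mathbf N'$, where $\mathbf N'$ is independent white $\mathcal{CN}(0,\nu-1)$ noise. The inequality $I(\mathbf U_1;\mathbf U_2,\mathbf V)\ge I(\mathbf U_1;\mathbf V)$ can be written as
\begin{equation}\label{eq:oz}
-I(\mathbf U_1;\mathbf U_2)\le I(\mathbf U_1;\mathbf V|\mathbf U_2)+I(\mathbf U_2;\mathbf V|\mathbf U_1)-I(\mathbf U;\mathbf V).
\end{equation}

Put $p=\frac1n\Re\,\mathbb E\langle\mathbf U_1,\mathbf U_2\rangle$ and $r=|p|/m\in[0,1]$. The power constraints imply
\[
\tfrac1n\mathbb E\|\mathbf Z\|^2\le\Omega(r),\qquad
\tfrac1n\mathbb E\big\|\mathbf U_1-\tfrac{p}{s_2}\mathbf U_2\big\|^2\le s_1-\tfrac{p^2}{s_2}=s_1(1-r^2).
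\]
The Gaussian maximum entropy bound therefore gives
\begin{gather*}
I(\mathbf U;\mathbf Z)\le n\phi_4(r),\qquad I(\mathbf U_1;\mathbf Z|\mathbf U_2)\le n\phi_2(r),\\
I(\mathbf U_1;\mathbf V|\mathbf U_2)\le n\ln\big(1+s_1(1-r^2)/\nu\big),
\end{gather*}
and likewise with the relays exchanged. We also have
\[
I(\mathbf U;\mathbf Z)-I(\mathbf U;\mathbf V)\le n\ln\frac{\nu\,\Omega(r)}{\Omega(r)+\nu-1}.
\]
For $\nu=1$, both sides vanish. For $\nu>1$, the left side is $h(\mathbf Z|\mathbf V)-h(\mathbf N')+n\ln\nu$. With $\Omega=\Omega(r)$, the estimate $\Omega\mathbf V/(\Omega+\nu-1)$ of $\mathbf Z$ has mean squared error at most $\Omega(\nu-1)/(\Omega+\nu-1)$ per slot, and the bound follows.

Substitute (\ref{eq:oz}) in $J$ and write $w_4=\delta+w_1$. Since $\delta\ge0$, these estimates give $J\le nG(r)$, where
\begin{align*}
G(r)={}&\delta\phi_4(r)+w_1\ln\frac{\nu\,\Omega(r)}{\Omega(r)+\nu-1}
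+w_1\sum_{i=1}^2\ln\Big(1+\frac{s_i(1-r^2)}{\nu}\Big)\\
&+w_2\phi_2(r)+w_3\phi_3(r).
\end{align*}
By (\ref{eq:avg}) and Fano's inequality,
\[
C\le\max\Big\{E_1,E_2,E_3,\max_{0\le r\le1}G(r)\Big\}.
\]
Every term of $G$ is concave in $r$. For the second term, this holds because $\ln(x/(x+\nu-1))$ is concave for $x>0$. Collecting terms,
\[
G=w_1\psi_\nu+w_2\phi_2+w_3\phi_3+w_4\phi_4,
\]
so (\ref{eq:square}) gives $G(\rho)=F(\rho)$ and $G'(\rho)=F'(\rho)$. In case 1, $\rho$ is therefore a maximizer of $G$, which proves the claim.

In case 2, $\nu=1$ and $G=\beta\phi_2+\alpha\phi_3+\delta\phi_4$. By concavity, $G(r)\le G(\rho_0)$ for $r\le\rho_0$. For $r>\rho_0$, we use that $\phi_2$ and $\phi_3$ decrease and that $\Omega(\rho_0)\ge1+2m(1+\rho_0)=(1+\rho_0)/(1-\rho_0)$. These give
\[
G(r)-G(\rho_0)\le\ln\Big(1+\frac{2m(1-\rho_0)}{\Omega(\rho_0)}\Big)
\le\ln\Big(1+\frac{2\rho_0(1-\rho_0)}{(1+\rho_0)^2}\Big)\le\ln\frac54,
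\]
where the last step is $(1-3\rho_0)^2\ge0$.
\end{IEEEproof}

The term $E_1$ belongs to the broadcast state $S_1$. The next lemma controls it under the same stationarity condition, so this state will impose no further restriction on the gains.

\begin{lem}\label{lem:bc}
Let $0<\rho\le\rho_0$ and $B=E_1-E_2-E_3+F(\rho)$. Then $B\le\ln\frac54$. If $F'(\rho)=0$, then $B\le0$.
\end{lem}

\begin{IEEEproof}
Put $\Pi=(1+s_1)(1+s_2)$, $\Omega=\Omega(\rho)$ and $(\kappa_1,\kappa_2,\kappa_3)=\big(1,\frac{s_1}{1+s_1},\frac{s_2}{1+s_2}\big)$. Since $E_2+E_3-E_1=(w_2+w_4)c+(w_3+w_4)d$,
\begin{equation}\label{eq:B}
B=w_4\ln\frac{\Omega}{\Pi}+\sum_{j=1}^3w_j\ln(1-\kappa_j\rho^2).
\end{equation}
Let $\xi=\Omega-\Pi=m(2\rho-m)\le\rho^2$. From $\rho\le\rho_0$ we have
\begin{equation}\label{eq:mrho}
m\ge\frac{\rho}{1-\rho^2}\ge\rho(1+\rho^2).
\end{equation}
Hence $\Pi\ge(1+m)^2\ge4m\ge4\rho^2$, so $\Omega/\Pi\le5/4$. This proves the first claim.

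Now let $F'(\rho)=0$, that is,
\begin{equation}\label{eq:stat}
\frac{w_4m}{\Omega}=\sum_{j=1}^3\frac{w_j\kappa_j\rho}{1-\kappa_j\rho^2}.
\end{equation}
If $\xi\le0$, then $B\le0$ by (\ref{eq:B}), so assume $\xi>0$. On $(0,1)$, the function $\ell(x)=-x^{-1}\ln(1-x)$ increases, while
\[
(1-x)\ell(x)=1-\sum_{k\ge1}\frac{x^k}{k(k+1)}
\]
decreases. We have $\xi/\Omega\le\rho^2$, and $2\rho-m\le\rho(1-\rho^2)$ by (\ref{eq:mrho}). Using (\ref{eq:stat}),
\begin{align*}
w_4\ln\frac\Omega\Pi=\frac{w_4m}{\Omega}(2\rho-m)\,\ell\Big(\frac\xi\Omega\Big)
&\le\sum_{j=1}^3\frac{w_j\kappa_j\rho^2}{1-\kappa_j\rho^2}(1-\rho^2)\,\ell(\rho^2)\\
&\le\sum_{j=1}^3w_j\kappa_j\rho^2\,\ell(\kappa_j\rho^2)
=-\sum_{j=1}^3w_j\ln(1-\kappa_j\rho^2).
\end{align*}
Thus $B\le0$.
\end{IEEEproof}

\section{Achievable Rate under Successive Relaying with a Correlated Phase}\label{sec:rate}

The scheme uses the states $S_2$, $S_3$ and $S_4$. Its rate is
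\begin{equation}\label{eq:Rstar}
R^*=\max\Big\{\min_{1\le j\le4}f_j\ :\ t_2,t_3,t_4\ge0,\ \ t_2+t_3+t_4=1,\ \ 0\le\rho\le\rho_0\Big\}.
\end{equation}
In the variables $(t_2,t_3,t_4,z)$ with $z=t_4\rho$, the feasible set is compact and convex. Each $f_j$ is continuous and concave there, because $t_4\phi_j(z/t_4)$ is the perspective of a concave function. So (\ref{eq:Rstar}) is a convex program. Setting $t_4=0$ gives $\min_jf_j=R(t_3)$, whence $R^*\ge R_{SR}$. Setting $\rho=0$ gives the multiple access scheme of \cite{BMK14}.

We use the following result of \cite[Corollary 2]{KLC}, which builds on \cite{Traskov}. It is stated here for complex signals, one complex use being two real uses. Suppose a source feeds two relays through noiseless links of rates $K_1,K_2$, and the relays use the channel $Y_3=X_1+X_2+N_3$ with powers $s_1,s_2$. Then, for $0\le\rho<1$, every rate below
\begin{equation}\label{eq:KLC}
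\min\{K_1+K_2+\phi_1(\rho),\ K_2+\phi_2(\rho),\ K_1+\phi_3(\rho),\ \phi_4(\rho)\}
\end{equation}
is achievable.

\begin{lem}\label{lem:ach}
For all gains, $C\ge R^*$.
\end{lem}

\begin{IEEEproof}
Fix a feasible point of (\ref{eq:Rstar}). If $t_4=0$, successive relaying suffices. If $t_3a\le t_2c$, then $\phi_1\le0$ and $\phi_3\le d$ give
\[
\min\{f_1,f_3\}\le t_3a+\min\{t_2b,(t_3+t_4)d\}\le R(t_3+t_4),
\]
so it again suffices. The case $t_2b\le t_3d$ is symmetric.

Otherwise, divide time into long frames, and let each relay forward what it decoded in the preceding frame. The source delivers data to $Re_1$ at rate $t_3a$ and to $Re_2$ at rate $t_2b$. Parts of rates $t_2c$ and $t_3d$ are independent messages, which the relays forward in $S_2$ and $S_3$. The remaining parts act as noiseless links of rates
\[
K_1=(t_3a-t_2c)/t_4,\qquad K_2=(t_2b-t_3d)/t_4
\]
per slot of $S_4$, where the code of (\ref{eq:KLC}) carries a third message. The total rate is $t_2c+t_3d$ plus $t_4$ times (\ref{eq:KLC}), and this equals $\min_jf_j$. After an arbitrarily small reduction of the rates, the error probability over any fixed number of frames vanishes as the frame length grows. The loss of one frame is negligible when there are many frames.
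\end{IEEEproof}

The weights for the upper bound come from the dual of (\ref{eq:Rstar}).

\begin{lem}\label{lem:dual}
Let $\Delta>0$, and let $(t_2,t_3,t_4,\rho)$ be any maximizer in (\ref{eq:Rstar}). Then $t_2,t_3,t_4,\rho>0$, and there are weights $\mathbf w$ with $\alpha,\beta,\delta>0$ such that
\[
E_2=E_3=F(\rho)=R^*,\qquad F'(\rho)\ge0.
\]
Moreover, $F'(\rho)=0$ if $\rho<\rho_0$.
\end{lem}

\begin{IEEEproof}
By the minimax theorem, there is a probability vector $\mathbf w$ for which the maximum of (\ref{eq:weighted}) over the feasible set is $R^*$. Thus $E_2$, $E_3$ and all $F(r)$ with $0\le r\le\rho_0$ are at most $R^*$. At the given maximizer, (\ref{eq:weighted}) is at least $R^*$. Hence each of $E_2,E_3,F(\rho)$ equals $R^*$ if its time fraction is positive.

If $t_2=0$, then $R^*\le\min\{f_1,f_2\}\le\min\{t_3a,t_4c\}\le ac/(a+c)$. This is less than $R(c/(a+c))$, a contradiction. So $t_2>0$, and by symmetry $t_3>0$. Therefore $E_2=E_3=R^*$.

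If $\beta=0$, then $w_1=w_2=0$ and $F(0)=w_3d+w_4\phi_4(0)>w_4c=E_2=R^*$, a contradiction. So $\beta>0$, and by symmetry $\alpha>0$.

If $t_4=0$, the two expressions for $R^*$ give
\[
\min\{t_3a,t_2c\}+\min\{t_2b,t_3d\}=\big[\alpha t_3a+(1-\alpha)t_2c\big]+\big[\beta t_2b+(1-\beta)t_3d\big].
\]
Since $\alpha,\beta\in(0,1]$, this forces $t_3a\le t_2c$ and $t_2b\le t_3d$. Their product gives $\Delta\le0$. So $t_4>0$, and $F(\rho)=R^*$.

Direct expansion, with $\phi_2\le c$ and $\phi_3\le d$ in the second line, gives
\begin{align*}
(a+d)E_2+(b+c)E_3&=(a+d)(b+c)-\delta\Delta,\\
(a+d)f_2+(b+c)f_3&\le(a+d)(b+c)-t_4\Delta.
\end{align*}
As $f_2,f_3\ge R^*=E_2=E_3$, we obtain $\delta\ge t_4>0$. In particular $w_4>0$, so $F'(0)=w_4\phi_4'(0)>0$. The remaining claims follow because $\rho$ maximizes $F$ on $[0,\rho_0]$.
\end{IEEEproof}

\section{Conditions for Optimality}\label{sec:opt}

The region is described by four constants that depend only on the second hop. With $k_i=s_i+m\rho_0$ and $L=\phi_4(\rho_0)$, let
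\begin{align*}
a_0&=k_2(L-d)+\phi_3(\rho_0)-d, & u_1&=k_1(L-d)+\phi_2(\rho_0),\\
b_0&=k_1(L-c)+\phi_2(\rho_0)-c, & u_2&=k_2(L-c)+\phi_3(\rho_0).
\end{align*}

\begin{lem}\label{lem:const}
We have $\phi_2'(\rho_0)=-k_1\phi_4'(\rho_0)$ and $\phi_3'(\rho_0)=-k_2\phi_4'(\rho_0)$. Also $a_0,b_0>0$, $u_1>s_1$ and $u_2>s_2$.
\end{lem}

\begin{IEEEproof}
Let $v=1-\rho_0^2$, so that $mv=\rho_0$. Then
\[
v(1+k_i)=1+vs_i,\qquad k_1=s_1(1+vs_2),\qquad v\,\Omega(\rho_0)=(1+vs_1)(1+vs_2),
\]
where the last identity is (\ref{eq:square}) with $\nu=1$. Hence
\[
-\frac{\phi_2'(\rho_0)}{\phi_4'(\rho_0)}=\frac{\rho_0s_1\,\Omega(\rho_0)}{m(1+vs_1)}=s_1(1+vs_2)=k_1.
\]
The concave function $k_1\phi_4+\phi_2$ is thus maximized at $\rho_0$. Its value at $0$ exceeds $k_1c+c$, so $b_0>0$.

The same identities give $L=\ln(1+k_1)+\phi_3(\rho_0)>c+\phi_3(\rho_0)$. Therefore
\[
u_2>(1+k_2)\phi_3(\rho_0)=\frac{(1+vs_2)\ln(1+vs_2)}{v}\ge s_2.
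\]
The other claims follow by exchanging the relays.
\end{IEEEproof}

\begin{thm}\label{Th1}
In the model of Section \ref{sec:model}, let $C_{01}C_{02}\ge C_{13}C_{23}$.
\begin{enumerate}
\item The capacity equals $R^*$ if
\begin{equation}\label{eq:region}
(C_{01}-a_0)^+\,(C_{02}-b_0)^+\le u_1u_2.
\end{equation}
This inequality holds strictly whenever $C_{01}C_{02}\le s_1s_2$.
\item If $C_{01}C_{02}>C_{13}C_{23}$ and (\ref{eq:region}) is strict, then $C<C_{cut}$.
\item Whether or not (\ref{eq:region}) holds, $R^*\le C\le R^*+\ln\frac54$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
If $ab\le s_1s_2$, Lemma \ref{lem:const} gives $(a-a_0)^+(b-b_0)^+\le ab<u_1u_2$. This is the last assertion of part 1. By Lemma \ref{lem:ach}, $R_{SR}\le R^*\le C$. For $\Delta=0$, these three rates coincide by \cite{BMK08}. So let $\Delta>0$, and take a maximizer and weights as in Lemma \ref{lem:dual}. The quantity in Lemma \ref{lem:bc} is then $B=E_1-R^*$.

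If $F'(\rho)=0$, Lemma \ref{lem:bc} gives $E_1\le R^*$, and Lemma \ref{lem:upper} gives $C\le R^*$. Otherwise $\rho=\rho_0$ and $F'(\rho_0)>0$, and the same two lemmas give $C\le R^*+\ln\frac54$. This proves part 3.

For part 1, it remains to show that (\ref{eq:region}) forces $F'(\rho)=0$. By Lemma \ref{lem:dual}, we may assume $\rho=\rho_0$. At this point, (\ref{eq:square}) shows that $F$ has the same value and derivative as $\beta\phi_2+\alpha\phi_3+\delta\phi_4$. By Lemma \ref{lem:const},
\[
F'(\rho_0)=\eta\,\phi_4'(\rho_0),\qquad\text{where}\quad\eta=\delta-\beta k_1-\alpha k_2,
\]
and so $\eta\ge0$. The equation $E_2=F(\rho_0)$ reads
\[
\beta b+(\beta+\delta)c=\beta\phi_2(\rho_0)+\alpha\phi_3(\rho_0)+\delta L.
\]
Substitute $\delta=\beta k_1+\alpha k_2+\eta$, and treat $E_3=F(\rho_0)$ in the same way. The result is
\[
\beta(b-b_0)=\alpha u_2+\eta(L-c),\qquad \alpha(a-a_0)=\beta u_1+\eta(L-d).
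\]
Here $\alpha,\beta>0$ and $L>\max\{c,d\}$. Hence $a>a_0$, $b>b_0$ and
\begin{equation}\label{eq:boundary}
(a-a_0)(b-b_0)\ge u_1u_2,
\end{equation}
with equality only if $\eta=0$. So (\ref{eq:region}) implies $\eta=0$, which proves part 1.

For part 2, (\ref{eq:boundary}) is excluded, so $0<\rho<\rho_0$. Evaluate (\ref{eq:cutset}) at our maximizer, with $t_1=0$. The first cut is $f_1-t_4\phi_1(\rho)>R^*$. By (\ref{eq:square}),
\begin{equation}\label{eq:sub}
f_2+f_3-f_1-f_4=t_4\big(\psi_1(\rho)-\phi_1(\rho)\big)
\end{equation}
is positive. Thus one of $f_2,f_3$ exceeds $R^*$; by symmetry, let it be $f_2$. Move a small amount of time from $t_2>0$ to $t_4$. The first two cuts stay above $R^*$. The other two strictly increase, since $\phi_3(\rho)>0$ and $\phi_4(\rho)>c$. Therefore $C_{cut}>R^*=C$.
\end{IEEEproof}

For a symmetric channel, with $a=b$ and $s_1=s_2=s$, the formula simplifies. By concavity we may take $t_2=t_3$. Then $f_2=f_3\ge\min\{f_1,f_4\}$ by (\ref{eq:sub}). As $t_4$ grows, $f_1$ decreases and $f_4$ increases, so the best $t_4$ makes them equal. For $c\le a\le a_0+u_1$, Theorem \ref{Th1} therefore gives
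\[
C=\max_{0\le\rho\le\rho_0}\
\frac{a\ln\big(1+2s(1+\rho)\big)-c\ln(1-\rho^2)}{a-c+\ln\big(1+2s(1+\rho)\big)-\ln(1-\rho^2)}.
\]
At $s=10$ we have $a_0+u_1\approx49.34$, which corresponds to the first-hop SNR of $214$ dB quoted in the introduction. With the first hop at $20$ dB, the capacity is about $4.03$ bits, attained near $\rho=0.69$. Independent relay codewords ($\rho=0$) give $3.85$ bits, and successive relaying gives $3.46$ bits.

We finally return to successive relaying. In the next theorem, sufficiency is the result of \cite{BMK08}. For $\Delta>0$, a gain is already available from the multiple access phase of \cite{BMK14}. For $\Delta<0$ we use quantization; combining a decoding relay with a quantizing one is an idea found, for example, in \cite{KangUlukus}.

\begin{thm}\label{Th2}
In the model of Section \ref{sec:model}, successive relaying achieves the capacity if and only if $C_{01}C_{02}=C_{13}C_{23}$.
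\end{thm}

\begin{IEEEproof}
If $\Delta>0$, no maximizer in (\ref{eq:Rstar}) has $t_4=0$, by Lemma \ref{lem:dual}. Hence $C\ge R^*>R_{SR}$.

Let $\Delta<0$, and assume $a\ge b$ without loss of generality. Put $\lambda_1=c/(a+c)$ and $\lambda_2=b/(b+d)$, so that $\lambda_2<\lambda_1$. The function $R(\lambda)$ in (\ref{eq:SR}) increases up to $\lambda_2$, equals $\lambda a+(1-\lambda)b$ on $[\lambda_2,\lambda_1]$, and decreases afterwards. Thus
\[
R_{SR}=R(\lambda_1)=\frac{a(b+c)}{a+c}.
\]
The link from $Re_1$ to D has unused capacity when $\lambda<\lambda_1$, and the link from $Re_2$ to D has unused capacity when $\lambda>\lambda_2$. To each frame of $T$ slots of successive relaying, append $\epsilon T$ slots of $S_1$. In these slots, S sends new data with a random $\mathcal{CN}(0,1)$ codebook. The rates below are approached with an arbitrarily small reduction of rate and power.

Suppose first that $a=b$. Choose $\lambda\in(\lambda_2,\lambda_1)$, for which $R(\lambda)=R_{SR}=a$. Since $I(X_0;Y_1,Y_2)=\ln(1+2\gamma_1)>a$, a sufficiently fine quantizer $q$ with finitely many values satisfies
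\[
I_q=I\big(X_0;q(Y_1),q(Y_2)\big)>a.
\]
For small $\epsilon$, both relays can send their quantized samples over the unused capacity. The destination then sees a memoryless channel that supports the rate $I_q$. The total rate is $(a+\epsilon I_q)/(1+\epsilon)>R_{SR}$.

Now suppose that $a>b$, and choose $\lambda=\lambda_1$. Let $q$ be the sign of the real part, and let $I_q=I(X_0;q(Y_2))\in(0,b]$. In the added slots, S encodes a pair of indices of rates $a-I_q$ and $I_q$. Relay $Re_1$ decodes the pair and forwards only the first index. Relay $Re_2$ forwards its signs. Given the first index, D decodes the second one from the signs.

To carry the first index, append a further $\epsilon\theta T$ slots of $S_2$, where $\theta=(a-I_q)/c$. During these slots, S sends more new data to $Re_2$ at rate $b$. The extra load on $Re_2$ is $\epsilon T(\ln2+\theta b)$ nats, which fits into its unused capacity for small $\epsilon$. The total rate is
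\[
\frac{R_{SR}+\epsilon(a+\theta b)}{1+\epsilon(1+\theta)}.
\]
Because $a>b$, the ratio $(a+\theta b)/(1+\theta)$ strictly decreases in $\theta$, and it equals $R_{SR}$ at $\theta=a/c$. Our $\theta$ is smaller than $a/c$, so the total rate exceeds $R_{SR}$.
\end{IEEEproof}

\section{Conclusion}

Under fixed scheduling and per-state power constraints, we have extended the exact capacity of the half-duplex diamond channel from the hypersurface $C_{01}C_{02}=C_{13}C_{23}$ to a region containing (\ref{eq:simple}). For nonzero links, successive relaying is optimal on that hypersurface and nowhere else. The exact capacity is not determined here when $C_{01}C_{02}<C_{13}C_{23}$, or when (\ref{eq:region}) fails. In the latter case, it lies within $\ln\frac54$ nats of $R^*$.

\end{document}
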